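# Optimal CART in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dyadic CART finds an optimal tree in linear time, but only among midpoint splits of a lattice. With arbitrary splits and $N$ scattered points in $\mathbb R^d$, exact dynamic programming takes order $N^{2d+1}$ operations. We show that a small tolerance removes this cost. For any design, any responses in $[0,1]$, and all $k$ at once, a deterministic algorithm finds a tree with at most $k$ leaves whose mean squared residual is within $\varepsilon$ of that of the best such tree. It takes $N(\log N)^{O(d^2)}\varepsilon^{-O(d)}$ operations. The competing tree may have any size and depth. Under the Exponential Time Hypothesis, the exponent of $1/\varepsilon$ cannot be reduced to $o(d)$.

The proof replaces the dyadic rectangles by a library of nearly linear size, built from the design alone. Its elements are differences of boxes. After an $\varepsilon$ fraction of the observations is set aside, every recursive partition can be reassembled inside this library without adding a leaf.

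**Key Words and Phrases.** Optimal Decision Trees, Recursive Partitioning, Scattered Data, Dynamic Programming, Proper Learning, Oracle Inequalities.

## 1 Introduction

Much of the appeal of a regression tree lies in its small size, so one would like to find the best tree of a given size. The CART method [7] grows its tree greedily, and greedy trees can be far worse than optimal ones [17].

Donoho [11] showed that global optimization is feasible when the data lie on a lattice and all splits are at midpoints. Only $O(N)$ rectangles can then occur, and the best-basis recursion searches all trees built from them in $O(N)$ time. He singled out two features of ordinary CART that this leaves aside: splits at arbitrary positions (his Section 2.1) and irregularly scattered data (his Section 11.1).

The statistical theory has since been extended to unrestricted optimal trees [8, 19]. The fast algorithm has not. Dynamic programming over all boxes takes order $N^{2+1/d}$ operations on a lattice [8] and order $N^{2d+1}$ on scattered data [14]. For trees with $k$ leaves, rounding the thresholds to a global quantile grid gives additive error $\varepsilon$ at cost $(k/\varepsilon)^{O(d)}$, which helps only for small trees. The methods that run in nearly linear time [6, 10] use dyadic cells. In $d$ dimensions they may need a factor of order $\log^d N$ more leaves to reproduce a given tree.

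This paper shows that arbitrary splits, arbitrary designs and nearly linear time can be had together, with no extra leaves.

### 1.1 The results

We observe $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i=1,\dots,N$, with $N\ge2$. For a recursive axis-parallel partition $\mathcal P$, let $|\mathcal P|$ be its number of cells and $RSS(\mathcal P)$ the residual sum of squares about the cell means. Put
$$CPRSS(\mathcal P,\lambda)=RSS(\mathcal P)+\lambda|\mathcal P|.$$
We count arithmetic operations and comparisons. Throughout, $0<\varepsilon<1$, and $C$ denotes an absolute constant. Our algorithms use at most
$$N\,(2\log_2N)^{Cd^2}\,\varepsilon^{-Cd}\tag{1.1}$$
operations.

**Theorem 1.1** *Let $y_i\in[0,1]$. In time (1.1), a deterministic algorithm computes a list of recursive partitions which contains, for every $k\ge1$, a member $\hat{\mathcal P}_k$ with*
$$|\hat{\mathcal P}_k|\le k,\qquad RSS(\hat{\mathcal P}_k)\le\min_{|\mathcal P|\le k}RSS(\mathcal P)+\varepsilon N.$$

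The same holds for the number of misclassifications and for other bounded losses. For the penalized criterion, no bound on the responses is needed.

**Theorem 1.2** *Let $y_i\in\mathbb R$ and $\lambda>0$. In time (1.1) one can compute a recursive partition $\hat{\mathcal P}$ and a set $E$ of at most $\varepsilon N$ observations with the following property. The criterion $CPRSS(\hat{\mathcal P},\lambda)$, evaluated without $E$, is at most $\min_{\mathcal P}CPRSS(\mathcal P,\lambda)$, evaluated on all the data.*

*If the $x_i$ are distinct, one can also compute $\tilde{\mathcal P}$ satisfying, on all the data,*
$$CPRSS(\tilde{\mathcal P},\lambda)\le\min_{\mathcal P}CPRSS(\mathcal P,\lambda)+2d\varepsilon\lambda N.\tag{1.2}$$

Thus the dimension leaves the exponent of the sample size and enters the exponent of the accuracy. It must remain in one of the two.

**Theorem 1.3** *Assume the Exponential Time Hypothesis. No algorithm with the guarantee of Theorem 1.1 runs in time $F(d)(N/\varepsilon)^{o(d)}$, for any computable $F$.*

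### 1.2 Plan of the Paper

Section 2 fixes notation. Section 3 describes a way of assembling trees from differences of boxes. Section 4 builds the library, and Section 5 proves that it nearly contains every tree. Section 6 searches the library and proves Theorems 1.1 and 1.2. Section 7 draws statistical consequences, Section 8 proves Theorem 1.3, and Section 9 discusses limitations and related work.

## 2 General CART

**Trees.** A tree is a binary tree whose internal nodes carry tests $x_j<t$. Its leaves define the cells of a recursive partition. If there are at least two leaves, we may *delete* one by putting its sibling subtree in place of their parent. A point that reached any other leaf still reaches that leaf. In particular, leaves without observations can be deleted, so we need only compete with trees having at most $N$ leaves.

**Losses.** Let $N(A)$ count the observations with $x_i\in A$. We treat any loss of the form
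$$\ell(A)=\min_{g\in\mathcal G}\sum_{x_i\in A}\ell_i(g),\qquad \ell_i\ge0,$$
that can be evaluated in $O(N(A)+1)$ operations. Squared error and misclassification are examples. Such a loss is monotone under inclusion. If $\ell_i\le1$, then also
$$\ell(A')\le\ell(A)+N(A'\setminus A)\quad\text{for }A\subset A'.\tag{2.1}$$

**Ranks.** Replace each coordinate by its rank among the distinct values taken by that coordinate. This does not change how trees can divide the sample. The design now lies in the discrete cube $U=\{0,\dots,n-1\}^d$, where $n$ is the power of two with $N\le n<2N$. Put $J=1+\log_2n$.

**Boxes.** There are $2d$ *sides* $s$, with coordinates $u_j(x)=x_j$ and $u_{d+j}(x)=n-1-x_j$. Write $\bar s$ for the side opposite to $s$. For $t\in\{0,\dots,n\}$ and $a\in\{0,\dots,n\}^{2d}$, define
$$H(s,t)=\{x\in U:u_s(x)<t\},\qquad B(a)=\{x\in U:u_s(x)\ge a_s\text{ for all }s\}.$$
Inequalities, maxima $\vee$ and minima $\wedge$ of vectors are taken coordinatewise. With $e_s$ the $s$-th unit vector, $H(s,t)=B((n-t)e_{\bar s})$.

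## 3 Shells and Schemes

A tree may peel thousands of thin slices from a box, changing sides as it goes. The usual recursion records the box that remains, and so needs $2d$ precise thresholds. We record instead what a stretch of the peeling removes.

A *shell* is a pair $S=(a,b)$ of vectors in $\{0,\dots,n\}^{2d}$. Its *slabs* are the boxes $Q_s(S)=B(a)\cap H(s,b_s)$, and its *region* is
$$R(S)=B(a)\setminus B(b)=\bigcup_sQ_s(S).$$
The shell $S_0=(0,ne_1)$ has region $U$. Five kinds of *move* can be made at a shell $(a,b)$.

- **Discard.** Stop.
- **Keep $s$.** Stop, and output the slab $Q_s$ as a *block*.
- **Shrink.** Pass to a shell $(a',b')$ with $a'\ge a$ and $b'\le b$.
- **Enter $s$.** Pass to a shell $(a',b')$ with $a'\ge a\vee(n-b_s)e_{\bar s}$ and $b'$ arbitrary.
- **Divide.** Pass to two shells $(a',b')$ and $(a'',b'')$ with $a',a''\ge a$, $\ b',b''\le b$ and $a''\ge b'$.

A *scheme* is a finite tree of such moves. Its *height* is the largest number of shells on a branch. The region of a child lies in that of its parent, and the two children of a Divide have disjoint regions. Hence the blocks of a scheme are disjoint.

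**Lemma 3.1** *A scheme with $m\ge1$ blocks yields a tree with $m$ leaves whose cells each contain one block.*

**Proof.** We show by induction that a scheme from $(a,b)$ with $m\ge0$ blocks yields a tree with $m+1$ leaves: one containing each block, and a *spare* leaf containing $B(b)$. Deleting the spare leaf then proves the lemma.

For Discard, take the tree with one leaf. For Keep $s$, take the single test $H(s,b_s)$. For Shrink, keep the child's tree, noting that $B(b)\subset B(b')$.

For Divide, graft the second tree onto the spare leaf of the first. The blocks of the second scheme lie in $B(a'')\subset B(b')$, so they reach the graft. Also $B(b)\subset B(b')\cap B(b'')$ reaches the new spare leaf.

For Enter $s$, take the tree with one leaf if $m=0$. Otherwise delete the spare leaf of the child's tree, and place the result on the inside of the test $H(s,b_s)$. All blocks lie on the inside, and the outside is the new spare leaf. □

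## 4 A Library Adapted to the Design

Fix the parameters
$$\Lambda=(6J)^d,\qquad h=2J(J+2d),\qquad\theta=\frac{\varepsilon}{32d^3h\Lambda}.\tag{4.1}$$

### 4.1 Windows

A *window* is a product of $d$ integer intervals of the form $[m2^j,(m+2)2^j)$, with $0\le j<J$ and $0\le m<n/2^j$. The level $j$ may differ between factors. Each point of $U$ lies in at most $(2J)^d\le\Lambda$ windows.

An integer interval with length in $(2^{j-1},2^j]$ and left end in $[m2^j,(m+1)2^j)$ lies in $[m2^j,(m+2)2^j)$. Applying this to each factor assigns to every nonempty box $Q\subset U$ a window $W(Q)\supset Q$.

The window may hold far more observations than the box. This cannot happen for many disjoint boxes at once.

**Lemma 4.1** *If $Q_1,Q_2,\dots$ are disjoint nonempty boxes in $U$, then $\sum_lN(W(Q_l))\le\Lambda N$.*

**Proof.** Fix a point $x$ and levels $(j_1,\dots,j_d)$. The windows with these levels that contain $x$ lie in a box of cardinality $\prod_i3\cdot2^{j_i}$. Each $Q_l$ assigned to one of them has cardinality greater than $\prod_i2^{j_i-1}$. So there are at most $6^d$ such $Q_l$. Sum over the $J^d$ choices of levels and over the observations. □

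### 4.2 Patches

Consider only windows that contain an observation. Call $W$ and $W'$ *linked* if
$$N(W\cap W')\ge\theta\max(N(W),N(W')).$$
A *patch* is a nonempty set of at most $2d$ windows that is connected under this relation. We write $\Omega$ both for a patch and for the union of its windows.

**Lemma 4.2** *Each observation lies in at most $K=(2d\Lambda/\theta)^{2d}$ patches.*

**Proof.** Since $\sum_{W'}N(W\cap W')\le\Lambda N(W)$, a window $W$ is linked to at most $\Lambda/\theta$ windows, itself included. A patch having $W$ as a member can be listed as $W=W_1,\dots,W_{2d}$, with repetitions allowed and each later window linked to an earlier one. There are at most $(2d\Lambda/\theta)^{2d-1}$ such lists. An observation lies in at most $\Lambda$ windows. □

Each patch gets its own quantile grid. The construction is in Appendix B.

**Lemma 4.3** *For each patch $\Omega$ and side $s$ there is a set $\Gamma_s(\Omega)\subset\{0,\dots,n\}$ of at most $4/\theta$ values, including $0$ and $n$, with the following property. If $t^-\le t\le t^+$ are the nearest values of $\Gamma_s(\Omega)$ on either side of an integer $t\in[0,n]$, then*
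$$N(\Omega\cap\{t^-\le u_s<t^+\})\le\theta N(\Omega).$$

### 4.3 The library

A patch $\Omega$ *carries* the shell $(a,b)$ if $a_s,b_s\in\Gamma_s(\Omega)$ for all $s$, and each slab of the shell lies in a window of $\Omega$. The *library* consists of all shells carried by some patch. It contains $S_0$.

A move between library shells is *admissible* if it is one of the following:

- a Discard or a Keep;
- a Divide whose three shells are carried by one patch;
- a Shrink or an Enter whose two shells are carried by patches, possibly equal, with an observation in common.

A scheme is admissible if all its moves are.

A patch carries at most $Z=(4/\theta)^{4d}$ shells. By Lemma 4.2, there are at most $NK$ patches and at most $NK^2$ ordered pairs of patches with a common observation. The number of admissible moves is therefore at most
$$(4d+3)\,NK^2Z^3.\tag{4.2}$$
By (4.1), this is of the form (1.1).

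## 5 Near-Completeness of the Library

The library was built without looking at the responses or at any tree. The following is the central result of the paper.

**Theorem 5.1** *Let $T$ be a tree with at most $N$ leaves. There is an admissible scheme from $S_0$, of height at most $h$, whose blocks lie in distinct cells of $T$ and contain all but at most $\varepsilon N$ observations.*

The idea is to cut each long sequence of splits into stretches. When the slabs of a stretch share many observations, their windows form a patch, and one grid serves for all of them. When they share few, the order of their splits hardly matters, and we separate them.

### 5.1 Trees as nested lists

Let $v$ be an internal node of $T$. Walk down from $v$, always choosing a child with at least as many leaves as its sibling. At each step, the test sends the points of some half-space $H(s,t)$ to the child $w$ that was not chosen. Record the *rule* $(s,t,w)$. On reaching a leaf $w$, record the final rule $(1,n,w)$. This sequence is the *list* of $v$.

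Say that $(s,t,w)$ *captures* the points of $H(s,t)$. A point in the cell of $v$ lies in the cell of the node named by the first rule that captures it. The list has at most $N$ rules, and any internal node named in it has at most half as many leaves as $v$.

For a sequence $\rho$ of rules, let $b(\rho)_s$ be its largest threshold on side $s$, or $0$ if it does not use that side. Then $B(b(\rho))$ is the set of points that $\rho$ fails to capture.

### 5.2 A hierarchy of pieces

A *piece* is a pair $\pi=(a,\rho)$, with $\rho$ a nonempty sequence of rules. Its *exact shell* is $(a,b(\rho))$. Write $R(\pi)$ and $Q_s(\pi)$ for the region and slabs of this shell, and put
$$g(\pi)=\sum_{s:\,Q_s(\pi)\neq\emptyset}N\big(W(Q_s(\pi))\big).$$
Two distinct sides $s,s'$ used by $\rho$ are *coupled* if
$$N(Q_s(\pi)\cap Q_{s'}(\pi))>\theta g(\pi).$$
The piece is *connected* if the sides it uses form a connected graph under coupling. It is *live* if $N(R(\pi))>0$.

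The top piece has $a=0$ and the single rule $(1,n,\text{root of }T)$. Its exact shell is $S_0$. A piece that is not live has no children. A live piece $(a,\rho)$ is treated as follows.

1. If $\rho$ is a single rule $(s,t,w)$ and $w$ is a leaf, there are no children.
2. If $\rho$ is a single rule $(s,t,w)$ and $w$ is internal, there is one child, $(a\vee(n-t)e_{\bar s},\ \text{list of }w)$.
3. If $\rho$ has several rules and the piece is connected, cut $\rho$ into a first half $\rho'$ and a second half $\rho''$, as evenly as possible. The children are $(a,\rho')$ and $(a\vee b(\rho'),\rho'')$.
4. If the piece is not connected, divide its sides into two nonempty groups with no coupling between them. Let $\rho'$ and $\rho''$ be the corresponding subsequences of $\rho$. The children are $(a\vee b(\rho''),\rho')$ and $(a\vee b(\rho'),\rho'')$.

We record four properties.

**Regions.** In cases 2 and 3, the children's regions partition $R(\pi)$. In case 4 they are disjoint subsets of $R(\pi)$, and they omit exactly the points captured by both $\rho'$ and $\rho''$. There are at most $d^2$ pairs of sides from different groups, so at most $d^2\theta g(\pi)$ observations are omitted.

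**Fidelity.** Each $x\in R(\pi)$ lies in the cell of the node named by the first rule of $\rho$ that captures $x$. This holds at the top. In cases 3 and 4, a point in a child's region has the same first capturing rule in the child as in the parent. In case 2, the region lies in the cell of $w$, and the property follows from Section 5.1.

So in case 1, $R(\pi)$ lies in the cell of the leaf $w$. In cases 3 and 4 each rule is passed to only one child. Hence distinct pieces of case 1 belong to distinct leaves.

**Depth.** A branch of the hierarchy enters at most $J-1$ lists, since the number of leaves halves from one list to the next. Within a list, case 3 occurs at most $J-1$ times. Case 4 occurs at most $2d-1$ times, since it reduces the number of sides in use. So there are at most $J(J+2d)=h/2$ generations.

**Total weight.** The pieces of one generation have disjoint regions. For a fixed side, their slabs are therefore disjoint boxes. Applying Lemma 4.1 to each side and each generation gives
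$$\sum_\pi g(\pi)\le dh\Lambda N.\tag{5.1}$$

### 5.3 Rounding

Let $\pi$ be live and connected. Each side it uses has a slab containing an observation. Coupled sides have linked windows, because $g(\pi)$ bounds the count of either window. These windows therefore form a patch $\Omega(\pi)$, with
$$R(\pi)\subset\Omega(\pi),\qquad N(\Omega(\pi))\le g(\pi).$$

The *host* of a piece other than the top is its nearest connected proper ancestor. Every slab of a child lies in a slab of its parent, so every slab of a piece lies in a window of its host's patch.

A host serves at most $8d-2$ pieces. Indeed, it has at most two children. Repeated use of case 4 on one child produces a binary tree with at most $2d$ terminal nodes, and hence at most $4d-1$ nodes.

To *round* a shell $(\alpha,\beta)$ on a patch is to replace it by $(\alpha^+,\beta^-)$, using the grids of that patch. Working downward, we attach an *entry shell* and an *exit shell* to each piece. At the top, both are $S_0$.

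Suppose a piece has exact shell $(a,b)$ and its parent has exit shell $(\alpha,\beta)$. Its entry shell is obtained by rounding, on the host's patch,
$$\begin{aligned}&(a\vee\alpha,\ b\wedge\beta)&&\text{if the parent is in case 3 or 4},\\&(a\vee\alpha\vee(n-\beta_s)e_{\bar s},\ b)&&\text{if the parent is in case 2, with side }s.\end{aligned}\tag{5.2}$$
If the piece is live and connected, round the entry shell once more, on the piece's own patch, to get its exit shell. Otherwise the two shells are equal.

Both attached shells have first vector at least $a$ and second vector at most $b$. Their slabs thus lie in the exact slabs. Hence each rounded shell is carried by the patch on which it was rounded.

These shells form an admissible scheme:

- For a live connected piece below the top, passing from entry to exit is a Shrink. Both patches contain $R(\pi)$, so they share an observation.
- At the exit shell of a piece that is not live, we Discard.
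- In case 1 we Keep $s$. The block lies in $R(\pi)$.
- In case 2, passing to the child's entry shell is an Enter, by (5.2). One patch carries both shells.
- In cases 3 and 4, passing to the children's entry shells is a Divide. The inequalities involving the parent follow from (5.2). The inequality $a''\ge b'$ holds for the exact shells, and it survives because first vectors only increase and second vectors only decrease. The patch of the children's host carries all three shells.

The height is at most $h$. By fidelity, the blocks lie in distinct cells of $T$.

### 5.4 The observations that are lost

Whenever a shell $(\alpha,\beta)$ is rounded for a piece $\pi$, *mark* the observations of $R(\pi)$ which satisfy, for some $s$,
$$\alpha_s\le u_s<\alpha_s^+\quad\text{or}\quad\beta_s^-\le u_s<\beta_s.$$
If the patch used is $\Omega$, then $R(\pi)\subset\Omega$. By Lemma 4.3, at most $4d\theta N(\Omega)$ observations are marked.

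Let $\pi$ have exact shell $(a,b)$. Say that $x\in R(\pi)$ *agrees* with a shell $(\alpha,\beta)$ if
$$x\in B(\alpha),\qquad\text{and}\qquad u_s(x)<b_s\ \Rightarrow\ u_s(x)<\beta_s\quad\text{for every }s.$$

We claim that an observation which is never marked agrees with the entry and exit shells of every piece whose region contains it. This holds at the top. Suppose it holds for a parent. Then the observation agrees with the shell (5.2) of the child that contains it. In cases 3 and 4, this is because the child's exact second vector is at most the parent's. In case 2, it is because membership in the parent's region, together with agreement, gives $u_s(x)<\beta_s$. Finally, rounding preserves agreement for unmarked observations. This proves the claim.

An observation that is never omitted in case 4 descends to a piece of case 1. If it is also unmarked, the claim puts it in the block kept there.

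Each live connected piece lends its patch to fewer than $8d$ roundings. These mark at most $32d^2\theta g(\pi)$ observations. Each disconnected piece omits at most $d^2\theta g(\pi)$. By (5.1) and (4.1), the number of observations outside all blocks is at most
$$32d^2\theta\sum_\pi g(\pi)\le32d^3h\Lambda\theta N=\varepsilon N.$$
This completes the proof of Theorem 5.1. □

## 6 Fast Search of the Library

Give each box a *price* $p(Q)\ge0$ and a *charge* $c(Q)\in[0,N(Q)]$. Assume both are monotone functions of the set of observations in $Q$, computable in $O(N(Q)+1)$ operations. The price of a scheme is the sum of the prices of its blocks. Its charge is the sum of their charges, plus the number of observations in its starting region that lie in no block.

**Proposition 6.1** *In time (1.1) one can compute at most $2h/\varepsilon+1$ schemes from $S_0$ with the following property. For every recursive partition $\mathcal P$, one of them has*
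$$\text{price}\le\sum_{A\in\mathcal P}p(A),\qquad\text{charge}\le\sum_{A\in\mathcal P}c(A)+2\varepsilon N.$$

**Proof.** Write $N(S)=N(R(S))$. At shells with $N(S)=0$ we allow only Discard, which never increases price or charge.

The charge of a scheme is the sum of the *local charges* of its moves. For a Keep with block $Q$, the local charge is $c(Q)+N(S)-N(Q)$. For any other move it is $N(S)$ minus the counts of the children.

Define the *rounded charge* of a scheme from $S$ recursively. It is zero if $N(S)=0$. Otherwise, add the local charge of the first move to the rounded charges of the subschemes, and round up to a multiple of $\varepsilon N(S)/h$.

The children's counts sum to at most $N(S)$. By induction, for a scheme of height at most $t$, the rounded charge exceeds the true charge by an amount in $[0,t\varepsilon N(S)/h]$. The true charge is at most $N(S)$. So for $t\le h$, at most $2h/\varepsilon+1$ rounded values occur at each shell.

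Let $V_t(S,r)$ be the least price of an admissible scheme from $S$ with height at most $t$ and rounded charge $r$. Prices add, and the rounded charge depends only on the first move and on the rounded charges of the subschemes. Thus $V_t$ is obtained from $V_{t-1}$ by trying each admissible move with each choice of rounded charges for its children. By (4.2), all $h$ rounds take time (1.1). Appendix A shows that the library can be built within the same bound.

Output a minimizer for each finite entry $V_h(S_0,r)$. Given $\mathcal P$, delete its leaves without observations and apply Theorem 5.1. By monotonicity, the resulting scheme has price at most $\sum p(A)$ and charge at most $\sum c(A)+\varepsilon N$. The output with the same rounded charge has the required properties. □

We now prove the main theorems. In both proofs, Proposition 6.1 is applied with $\varepsilon/2$ in place of $\varepsilon$.

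**Proof of Theorem 1.1.** Take $p=1$ and $c=\ell$, with $\mathcal G=[0,1]$ and $\ell_i(g)=(y_i-g)^2$. Convert each scheme to a tree by Lemma 3.1. If it has no blocks, use the tree with one leaf. By (2.1), the loss of the tree is at most the charge of the scheme. Now compare with a best partition having at most $k$ cells. □

**Proof of Theorem 1.2.** Take $p=\ell+\lambda$ and $c=0$. Among the outputs with charge at most $\varepsilon N$, choose one of least price. It has a block, since $\varepsilon<1$. Let $\hat{\mathcal P}$ be its tree, and let $E$ be the set of observations in no block. Outside $E$, each cell holds exactly the observations of its block. So the criterion evaluated without $E$ equals the price, which is at most $\min CPRSS$.

If the design points are distinct, isolate each member of $E$ in turn, using at most $2d$ further splits of its current cell. An isolated observation has no residual, and subdividing a block does not increase its residual sum of squares. This gives (1.2). □

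## 7 Oracle Inequalities

The two results below are proved in Appendix B by standard arguments. Their interest is that the estimators can now be computed quickly.

### 7.1 Arbitrary distributions

Let the observations be independent copies of a pair $(X,Y)$ with any law on $\mathbb R^d\times[0,1]$. Put $L(f)=E(Y-f(X))^2$. Let $L_k^*$ be the infimum of $L$ over trees with at most $k$ leaves and constant values on cells.

**Theorem 7.1** *The fit $\hat f_k$ by cell means on $\hat{\mathcal P}_k$ has at most $k$ leaves and obeys*
$$E\,L(\hat f_k)\le L_k^*+\varepsilon+C\sqrt{k\log(dN)/N}.$$

Taking $N$ of order $k\varepsilon^{-2}\log(2dk/\varepsilon)$ gives excess risk $O(\varepsilon)$. So in fixed dimension, trees with $k$ leaves can be learned by trees with $k$ leaves, under every distribution, in time $k\,(\log 2k)^{O(1)}\varepsilon^{-O(d)}$.

### 7.2 Gaussian noise

Let $y_i=f_i+\sigma z_i$ at any distinct design points, with the $z_i$ independent standard normal. Let $f_{\mathcal P}$ be the vector obtained by averaging $f$ over the cells of $\mathcal P$, and let $\|\cdot\|$ be the Euclidean norm on $\mathbb R^N$.

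**Theorem 7.2** *If $\lambda\ge8\sigma^2\log_e(4dN^2)$, the fit $\hat f$ by cell means on $\tilde{\mathcal P}$ obeys, for every $f$,*
$$E\|\hat f-f\|^2\le2\min_{\mathcal P}\big\{\|f-f_{\mathcal P}\|^2+\lambda|\mathcal P|\big\}+4d\varepsilon\lambda N.$$

The oracle here may choose any recursive partition.

## 8 A Lower Bound on the Running Time

We prove Theorem 1.3. Under the Exponential Time Hypothesis, no algorithm decides in time $F(d)m^{o(d)}$ whether a graph on $m$ vertices has a clique of size $d$ [9]. Let $A(u,v)$ be the adjacency matrix of a graph on $\{1,\dots,m\}$, with zero diagonal and extended by zero to index $m+1$. Put
$$w(u,v)=A(u,v)-A(u+1,v)-A(u,v+1)+A(u+1,v+1).$$

**The data.** For each pair of coordinates $j<j'$ and each $(u,v)\in\{1,\dots,m\}^2$, place $|w(u,v)|$ observations at the point with $x_j=u$, $x_{j'}=v$ and all other coordinates $m$. Give them response $0$ if $w>0$ and $1$ if $w<0$. Let $q\le d^2m^2$ be their number, of which $q_0$ have response $0$. For $t\in\{1,\dots,m\}^d$, telescoping shows that among these observations the orthant $\{x\ge t\}$ contains
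$$\kappa(t)=\sum_{j<j'}A(t_j,t_{j'})$$
more zeros than ones.

Let $M=4(q+1)^2$. Add $M$ observations with response $0$ at $P_0=(m,\dots,m)$. For each $j$, add $M$ with response $1$ at the point $P_j$ obtained from $P_0$ by setting coordinate $j$ to $0$. Take $k=d+1$.

**The partitions.** If $P_0$ shares a cell with some $P_j$, then $RSS\ge M/2>q+1$.

Otherwise, the path to $P_0$ contains a split on each coordinate. This uses all $d$ available splits. The cell of $P_0$ then meets the data in an orthant $\{x\ge t\}$ with $t\in\{1,\dots,m\}^d$, and each other cell contains one $P_j$. Every such $t$ can occur.

Fitting $0$ on the orthant and $1$ elsewhere gives squared error $q_0-\kappa(t)$. In a cell with $e$ errors, using the cell mean lowers this by at most $e^2/M$. The total reduction is at most $q^2/M\le1/4$.

**The gap.** If the graph has a $d$-clique, the optimum is at most $q_0-\binom d2$. If it has none, the optimum is at least $q_0-\binom d2+3/4$. An algorithm with tolerance $\varepsilon=1/(2N)$ distinguishes the two cases. Since $N=O(d^5m^4)$, the theorem follows. □

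## 9 Discussion

### 9.1 Clarifications

The result concerns the order of growth of the running time. The logarithmic factors in (1.1) are far too large for the algorithm to be used as written. The number of leaves is controlled but the depth is not, because case 4 of Section 5.2 reorders splits.

The tolerance is additive. For a fixed number of leaves this is unavoidable. A multiplicative guarantee would decide whether some tree with $k$ leaves makes no classification errors. Under the Exponential Time Hypothesis, that cannot be done in time $F(d)N^{o(d/\log d)}$ [14]. We have not settled whether the penalized criterion can always be minimized within a factor $1+\varepsilon$ in nearly linear time.

For fixed $d$, the time is $N^{1+o(1)}$ whenever $\varepsilon=N^{-o(1)}$. At such tolerances the last term of Theorem 7.2 can dominate, so that theorem does not replace the rates known for dyadic CART. One may instead take $\varepsilon=N^{-2/d}$, which is below the minimax mean squared error for Lipschitz functions. The time is then $N^{C}$ up to logarithms, with $C$ independent of $d$.

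### 9.2 Extensions

Theorem 5.1 involves neither the responses nor the loss. Theorem 1.1 therefore holds for every loss in Section 2 with $\ell_i\le1$. This includes cost-sensitive classification and the assignment of one of a fixed number of treatments to each cell. The first part of Theorem 1.2 holds for every loss in Section 2, including least squares fits by polynomials of fixed degree.

### 9.3 Related Work

*Fast partitioning.* The closest earlier algorithms are those of [6, 8, 10, 11, 14], described in Section 1, and those of Muthukrishnan, Poosala and Suel [15], who gain speed on arrays by allowing more cells. We know of no earlier method that is nearly linear in both sample size and tree size, allows arbitrary designs, and adds no leaves.

*Tools.* The lists of Section 5.1 are the heavy paths of Sleator and Tarjan [16]. Balancing a tree by pieces that have one hole is the idea of top trees [1], and differences of boxes serve as cells in [3]. Approximating rectangles on local grids is familiar from multiscale detection [2, 18]. The rounding in Section 6 follows approximation schemes for the knapsack problem [13]. The ingredient specific to this paper is the combination of Lemma 4.1 with the alternative in Section 5.2: the slabs of a shell either share a patch or can be separated at small cost.

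*Lower bounds.* Section 8 adapts the method used to prove hardness for discrepancy and maximum-weight boxes [4, 12].

## Appendix A: The Algorithm

**Inputs.** The data, a tolerance $\varepsilon$, and the functions $p$ and $c$ of Section 6.

**Results.** The schemes of Proposition 6.1 and their trees.

**Building the library.**

1. Convert the design to ranks.
2. For each observation, list the windows and pairs of windows that contain it. Sort these $O(N\Lambda^2)$ records to obtain all counts and links.
3. Generate the patches as in Lemma 4.2 and remove duplicates. List the observations in each. These lists have total length at most $NK$.
4. Sort each list by each coordinate and form the grids of Lemma 4.3.
5. For each patch, test its at most $Z$ candidate shells. For each carried shell, scan the patch to compute the count of the region and the counts, prices and charges of the slabs.
6. For each observation, list the pairs of patches that contain it. Enumerate the admissible moves.

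**Main Loop.** Set $V_0=\infty$. For $t=1,\dots,h$, compute $V_t$ from $V_{t-1}$ as in Section 6, storing a minimizing move and the children's rounded charges.

**Reconstruction.** Follow the stored choices from each finite entry $V_h(S_0,r)$, and apply Lemma 3.1. Each level of a scheme has at most $N$ shells containing observations, so the scheme has $O(hN)$ shells.

Apart from logarithmic factors for sorting and polynomial factors in $d$, the total work is $O(NK^2Z^3h^3\varepsilon^{-2})$. This is of the form (1.1).

## Appendix B: Proofs

### B.1 Proof of Lemma 4.3

Let $v_1\le\dots\le v_m$ be the values of $u_s$ at the observations in $\Omega$, and put $q=\lfloor\theta m\rfloor+1$. The grid consists of $0$, $n$, and the numbers $v_{lq}$ and $v_{lq}+1$ for $1\le l\le m/q$. It has at most $2+2/\theta\le4/\theta$ elements.

If $t$ is on the grid, the interval $[t^-,t^+)$ is empty. Otherwise $t^-$ and $t^+$ are consecutive grid values differing by at least $2$. No $v_{lq}$ lies in $[t^-,t^+)$, since $v_{lq}$ or $v_{lq}+1$ would then lie strictly between them. The observations in this interval thus have consecutive indices, none divisible by $q$. There are at most $q-1\le\theta m$ of them. □

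### B.2 Proof of Theorem 7.1

We may assume $k\le N$. On the sample, a split is specified by a cell, a coordinate and a threshold. So the number of recursive partitions of the sample into $m$ nonempty cells is at most
$$(dN^2)^{m-1}.\tag{B.1}$$
Rounding leaf values in $[0,1]$ to multiples of $1/N$ changes each loss by at most $2/N$. After this rounding, trees with at most $k$ leaves produce at most $\exp(Ck\log(dN))$ loss vectors on the sample.

Symmetrization and the maximal inequality for finitely many bounded Rademacher sums now bound the expected supremum of $|L(f)-L_N(f)|$ over these trees by $C\sqrt{k\log(dN)/N}$, where $L_N$ is the empirical risk. By Theorem 1.1, $\hat f_k$ minimizes $L_N$ to within $\varepsilon$. □

### B.3 Proof of Theorem 7.2

We follow the usual model selection argument [5, 11]. Delete the cells of $\tilde{\mathcal P}$ that contain no observation. For any fixed $\mathcal P$, (1.2) gives
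$$\|\hat f-f\|^2+\lambda|\tilde{\mathcal P}|\le\|f_{\mathcal P}-f\|^2+\lambda|\mathcal P|+2d\varepsilon\lambda N+2\sigma\langle z,\hat f-f\rangle+2\sigma\langle z,f-f_{\mathcal P}\rangle.$$
The last term has mean zero.

For a recursive partition $\mathcal Q$ of the sample, let $\chi^2_{\mathcal Q}$ be the squared norm of the projection of $z$ on the span of $f$ and the cell indicators of $\mathcal Q$. Then
$$2\sigma\langle z,\hat f-f\rangle\le\tfrac12\|\hat f-f\|^2+2\sigma^2\chi^2_{\tilde{\mathcal P}}.$$
The span has dimension at most $2|\mathcal Q|$, so $E\exp(\chi^2_{\mathcal Q}/4)\le2^{|\mathcal Q|}$. By Jensen's inequality, (B.1) and the choice of $\lambda$,
$$E\max_{\mathcal Q}\Big(\chi^2_{\mathcal Q}-\frac{\lambda|\mathcal Q|}{2\sigma^2}\Big)\le4\log\sum_{m\ge1}(dN^2)^m\,2^m\,(4dN^2)^{-m}=0.$$
Take expectations in the first display and multiply by $2$. □
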